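# Optimal Iteration Complexity of Mini-batch Temporal Difference Learning with Gradient Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** With mini-batches, two timescale temporal difference learning with gradient correction (TDC) contracts at a linear rate under constant stepsizes. The analysis of Xu and Liang (2020) requires order $\lambda_1^{-2}\lambda_2^{-3}\log(1/\epsilon)$ updates, where $\lambda_1$ bounds the curvature of the projected Bellman error from below and $\lambda_2$ does the same for the feature covariance. It leaves acceleration open. We determine, up to absolute constants, the least number of updates needed by any randomized method that sees the same averages as TDC. Off-policy, it is
$$\min\{(\lambda_1\lambda_2)^{-1/4}\log^{1/2}(1/\epsilon),\ \lambda_2^{-1}\}.$$
On-policy, with discount factor $\gamma$ and $\epsilon\le\lambda_2$, it is
$$\min\{\lambda_2^{-1/3}(1-\gamma)^{-2/3}\log^{2/3}(1/\epsilon),\ \lambda_2^{-1}\}.$$
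We also find the optimal rates for preset stepsizes and momentum, which are polynomially slower. The lower bounds concern noiseless averages, and the upper bounds extend to finite batches from one Markovian trajectory. The main tool is an exact formula for the posterior variance of a discounted sum of powers of a random unitary matrix.

## 1 Introduction

Policy evaluation estimates the value function of a target policy, often from data generated by a different behavior policy. With linear function approximation, TDC (Sutton et al., 2009) is a standard convergent method for this task. Xu and Liang (2020) analyzed it with constant stepsizes and batches of size $M$. Their bound has a transient term that decays geometrically in the number $T$ of updates, and a variance term of order $1/M$.

A larger batch reduces only the second term, so $T$ measures the sequential work that remains however much data is available. Their Theorem 1 requires stepsizes $\beta\le\lambda_2/4$ and $\alpha\le\lambda_1\lambda_2^2\beta/768$, and hence $T$ of order at least $\lambda_1^{-2}\lambda_2^{-3}\log(1/\epsilon)$. They suggest acceleration as future work.

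General lower bounds for linear systems do not settle how much can be gained. Features of norm at most one have a covariance of trace at most one. Each extra dimension in a hard instance therefore lowers its eigenvalues, and a construction that hides the solution in a very large space gives a weak bound.

- *Our first goal is to find the optimal number of updates for **off-policy** evaluation with bounded features, over all randomized methods.*

When the two policies coincide, the feature covariance is a natural preconditioner. Known lower bounds capture the horizon $1/(1-\gamma)$ under a span assumption, but not its interaction with $\lambda_2$.

- *Our second goal is to find the optimal number of updates for **on-policy** evaluation, jointly in the horizon, the conditioning and the accuracy.*

### 1.1 Our Contributions

Write $\Lambda=\log(1/\epsilon)$. We prove matching upper and lower bounds for each entry below. A *scheduled* method has its coefficients fixed in advance.

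| | Scheduled methods | All methods |
|---|---|---|
| Off-policy (Theorem 1) | $\Lambda/\sqrt{\lambda_1\lambda_2}$ | $\min\{(\lambda_1\lambda_2)^{-1/4}\Lambda^{1/2},\ \lambda_2^{-1}\}$ |
| On-policy (Theorem 2) | $\Lambda/((1-\gamma)\sqrt{\lambda_2})$ | $\min\{\lambda_2^{-1/3}(\Lambda/(1-\gamma))^{2/3},\ \lambda_2^{-1}\}$ |

For fixed $\gamma$ and $\lambda_1\asymp\lambda_2\asymp\lambda$, the exponent of $1/\lambda$ is $5$ in Xu and Liang (2020). Off-policy, it can be reduced to $1$ by scheduled acceleration and to $1/2$ by adaptive methods, and no further. On-policy the optimal exponent is $1/3$. Thus off-policy evaluation is polynomially harder, even with constant importance weights and constant mixing time.

The adaptive lower bounds rest on Lemma 3. It shows that solving $(I-gU)x=e$ for a random $n\times n$ unitary $U$ takes $\Omega(\min\{n,\Lambda/(1-g)\})$ products with $U$ and $U^*$. The dimension is only proportional to the number of products, which is what bounded features require.

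### 1.2 Related Work

**Sample complexity of linear policy evaluation.** Finite-sample bounds for TDC and its variants include Kaledin et al. (2020), Ma et al. (2020) and Li et al. (2024). Kobeissi and Berthier (2026) show that batches enlarge the admissible stepsizes of TD(0). These works do not determine the optimal number of updates.

**Acceleration and its limits.** Du et al. (2017) obtain linear rates from a saddle-point formulation, and Kovalev et al. (2022) accelerate such problems. When tuned from $\gamma,\lambda_1,\lambda_2$, their batch methods are scheduled. The closest lower bound in policy evaluation is that of Li, Lan and Pananjady (2023), of order $\Lambda/(1-\gamma)$ for on-policy methods satisfying a span condition. Goyal and Grand-Clément (2023) prove a similar bound for value iteration.

**Matrix-vector complexity.** Dereziński, Epperly and Meyer (2026) prove that randomized solvers need a number of products proportional to the condition number times $\Lambda$. See also Simchowitz (2018) and Chewi et al. (2023). The randomized bounds of this type known to us use a dimension polynomially larger than the number of products. Braverman et al. (2020) work in proportional dimension, for Wishart matrices whose condition number is about the square of the dimension. We borrow their idea of using an ensemble that keeps its form after conditioning on queries. Liu et al. (2023) study quadratic minimization under trace-type constraints, where the exponent $1/3$ already appears.

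Our upper bounds combine known tools: the method of Craig (1955), the outlier argument of Axelsson and Lindskog (1986), and Nyström preconditioning (Frangella et al., 2023).

## 2 Markov Decision Process and Mini-batch Methods

Consider an MDP with rewards in $[-1,1]$, discount factor $\gamma$, target policy $\pi$ and behavior policy $\pi_b$. The features $\phi(s)\in\mathbb R^d$ satisfy $\|\phi(s)\|\le1$, and the importance weights $\pi/\pi_b$ are at most $\rho_{\max}$. Let $\mu$ be the stationary distribution under $\pi_b$. With $s\sim\mu$, $a\sim\pi(\cdot|s)$ and next state $s'$, define
$$C=\mathbb E[\phi(s)\phi(s)^\top],\quad B=\mathbb E[\phi(s)\phi(s')^\top],\quad A=\gamma B-C,\quad b=\mathbb E[r\phi(s)].$$
The goal is to compute $\theta^*=-A^{-1}b$. The assumptions are those of Xu and Liang (2020), with the sign of $C$ reversed.

**Assumption 1 (Geometric ergodicity).** For some $\kappa>0$ and $\rho\in(0,1)$, the law of $s_t$ under $\pi_b$ is within $\kappa\rho^t$ of $\mu$ in total variation, from every initial state.

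**Assumption 2 (Non-singularity).** $A^\top C^{-1}A\succeq\lambda_1I$ and $C\succeq\lambda_2I$.

Put $\sigma=\sqrt{\lambda_1\lambda_2}$ and let $\|\cdot\|_*$ be the nuclear norm. Bounded features and $A^\top A\succeq\lambda_2A^\top C^{-1}A$ give
$$\operatorname{tr}C\le1,\qquad d\le1/\lambda_2,\qquad \|A\|_*\le2,\qquad \sigma_{\min}(A)\ge\sigma. \tag{1}$$

In one *update*, a method chooses $(\theta,w)$ and receives three averages over the next $M$ transitions:
$$\frac1M\sum_j\rho_j\delta_j(\theta)\phi_j,\qquad \frac1M\sum_j\phi_j\phi_j^\top w,\qquad \frac\gamma M\sum_j\rho_j\phi_{j+1}\phi_j^\top w. \tag{2}$$
Here $\phi_j=\phi(s_j)$, $\rho_j$ is the importance weight, and $\delta_j(\theta)=r_j+(\gamma\phi_{j+1}-\phi_j)^\top\theta$. An *exact* update, corresponding to $M=\infty$, returns $A\theta+b$, $Cw$ and $(A^\top+C)w$.

A method knows $d,\gamma,\lambda_1,\lambda_2,\epsilon$. Its choices and its output $\hat\theta$ may be any measurable functions of earlier answers and private randomness. It has no other access to the problem, so it cannot, for example, assemble $A$ from individual samples.

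A method is *scheduled* if its choices and output are linear combinations of earlier answers, with real coefficients fixed in advance. TDC started at zero is scheduled for every preset stepsize sequence, and remains so with momentum or averaging.

For a class of problems, let $T^*$ be the least number of exact updates with which, for every $d$, some method guarantees
$$\mathbb E\|\hat\theta-\theta^*\|^2\le\epsilon\|\theta^*\|^2\quad\text{on every problem in the class.} \tag{3}$$
Let $S^*$ be the same quantity for scheduled methods.

These quantities govern the transient term of a finite-batch bound. If a method's rules are continuous and independent of $M$, a bound $\epsilon\|\theta^*\|^2+O(1/M)$ implies (3) by Fatou's lemma. All constants in the theorems below are absolute.

## 3 Off-policy Evaluation

### 3.1 Algorithm

By (1), at most $k$ singular values of $A$ exceed $2/k$. Craig's method exploits this without locating them.

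**Algorithm 1.**
1. Obtain $b$ and set $y_1=b$.
2. For $j=1,\dots,m$, obtain $z_j=A^\top y_j$ and $y_{j+1}=Az_j$.
3. Output the minimum-norm $\theta$ satisfying $z_j^\top\theta=-y_j^\top b$ for all $j\le m$.

The *direct method* queries $\theta=0$ and the $d$ coordinate vectors and then solves the system. It uses at most $1+1/\lambda_2$ updates.

### 3.2 Complexity Analysis

**Theorem 1.** *Let $\gamma\in[1/2,1)$, $0<\lambda_1\le\lambda_2\le10^{-4}$ and $0<\epsilon\le1/2$. For the class of problems satisfying Assumptions 1 and 2,*
$$S^*=\Theta\Big(\frac{\Lambda}{\sqrt{\lambda_1\lambda_2}}\Big),\qquad T^*=\Theta(T_{\rm off}),\qquad T_{\rm off}=\min\Big\{\frac{\Lambda^{1/2}}{(\lambda_1\lambda_2)^{1/4}},\frac1{\lambda_2}\Big\}.$$
*The lower bounds hold for finite MDPs with three actions, $\rho_{\max}=64$, $\kappa=1$ and $\rho=1/32$.*

For bounded importance weights, the restriction $\lambda_1\le\lambda_2$ costs only constants, since Cauchy–Schwarz gives $A^\top C^{-1}A\preceq(1+\sqrt{\rho_{\max}})^2C$. The theorem says that adaptivity saves exactly a square root, until learning the whole matrix becomes cheaper.

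**Proof Sketch of Theorem 1.** Full proofs are in Appendices A–C.

**Step 1:** We compute the posterior variance of $(I-gU)^{-1}e$ after adaptive queries to a random unitary $U$. Outside a rare event, one query removes in expectation only an $O(1-g)$ fraction of it.

**Step 2:** We embed this system in an MDP of dimension $4n$. The gap $1-g$ is split between the covariance and the Bellman error curvature, which permits $1-g\asymp n\sigma$.

**Step 3:** Balancing $n$ against $\Lambda/(n\sigma)$ gives the bound on $T^*$. Taking $n=1$ gives the bound on $S^*$.

**Step 4:** Algorithm 1 spends $O(k)$ updates on the large singular values and $O(\Lambda/(k\sigma))$ on the others, which matches Step 3.

## 4 On-policy Evaluation

### 4.1 Algorithm

If $\pi=\pi_b$, stationarity and Cauchy–Schwarz give $\|C^{-1/2}BC^{-1/2}\|\le1$. The singular values of $C^{-1/2}AC^{-1/2}$ therefore lie in $[1-\gamma,2]$. In this setting we take $\lambda_1=(1-\gamma)^2\lambda_2$, so that $\sigma=(1-\gamma)\lambda_2$.

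For $0<a\le a'$ and $0<\delta<1$, let ${\rm Ch}[a,a',\delta]$ denote a scaled Chebyshev polynomial $f$ with $f(0)=1$, $|f|\le\delta$ on $[a,a']$, and degree at most $\lceil\sqrt{a'/a}\log(2/\delta)\rceil$. The absolute constant $c_1$ comes from Lemma 5.

**Algorithm 2.**
1. Draw a standard Gaussian $\Omega\in\mathbb R^{d\times2k}$. Obtain $C\Omega$ and form $N_\Omega(C)=C\Omega(\Omega^\top C\Omega)^{-1}\Omega^\top C$.
2. Set $P=N_\Omega(C)+(c_1/k)I$ and $\chi=1+2c_1/(k\lambda_2)$.
3. Write ${\rm Ch}[1/\chi,1,1/2]=1-xq_1(x)$, and let $Q=q_1(P^{-1}C)P^{-1}$. Apply $Q$ through products with $C$.
4. Write ${\rm Ch}[(1-\gamma)^2/36,64,\delta]=1-xq_2(x)$, and compute $\hat\theta=-q_2(QA^\top QA)QA^\top Qb$.
5. Output $\hat\theta$ if $\|A\hat\theta+b\|\le\|b\|$, and $0$ otherwise.

### 4.2 Complexity Analysis

**Theorem 2.** *Let $\gamma\in[1/2,1)$ and $0<\epsilon\le\lambda_2\le10^{-4}$. For the class of on-policy problems satisfying Assumption 1 and $C\succeq\lambda_2I$,*
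$$S^*=\Theta\Big(\frac{\Lambda}{(1-\gamma)\sqrt{\lambda_2}}\Big),\qquad T^*=\Theta(T_{\rm on}),\qquad T_{\rm on}=\min\Big\{\frac{\Lambda^{2/3}}{(1-\gamma)^{2/3}\lambda_2^{1/3}},\frac1{\lambda_2}\Big\}.$$
*The lower bounds hold for every $\epsilon\le1/2$, with $\kappa=1$ and $\rho=\gamma$.*

The costs of a long horizon and of ill-conditioned features therefore multiply. No method can replace their product by their sum.

**Proof Sketch of Theorem 2.**

**Step 1:** We let the state rotate by the unitary matrix $(U-pI)(I-pU)^{-1}$ and use features that cancel the inverse. Each update then reveals only a constant number of products with $U$, while the effective horizon is of order $1/((1-p)(1-\gamma))$.

**Step 2:** The covariance condition permits $1-p\asymp\sqrt{n\lambda_2}$. Balancing $n$ against $\Lambda/((1-\gamma)\sqrt{n\lambda_2})$ gives $T_{\rm on}$.

**Step 3:** Algorithm 2 attains the same balance, with the sketch size $k$ in place of $n$.

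## 5 Finite Batches under Markovian Sampling

The optimal number of updates is also attainable with a fresh finite batch at each step. Let $\tau=1+\kappa/(1-\rho)$.

**Theorem 3.** *In the settings of Theorems 1 and 2 there are methods making $T=O(T_{\rm off})$ and $T=O(T_{\rm on})$ updates (2), respectively, such that for every $M$,*
$$\mathbb E\|\hat\theta-\theta^*\|^2\le\epsilon\|\theta^*\|^2+O\Big(\frac{\rho_{\max}^2\tau T^2}{\lambda_1^2\lambda_2M}\Big).$$

Since $T=O(1/\lambda_2)$, the total sample size for mean-square error $\epsilon$ is $O(1/\epsilon)$ when the other parameters are fixed. We do not claim that the variance term is optimal in those parameters. The proof, in Appendix D, makes the noisy answers exactly consistent with a nearby problem.

## 6 Conclusion

We have determined how far the number of updates in mini-batch linear TDC can be reduced, off-policy and on-policy, for both scheduled and arbitrary methods. Our adaptive algorithms store $O(T)$ vectors, whereas TDC stores two. It remains open whether a noise-tolerant method can attain the same rates with a constant number of vectors.

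## References

- Axelsson, O. and Lindskog, G. (1986). On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.*
- Braverman, M., Hazan, E., Simchowitz, M. and Woodworth, B. (2020). The gradient complexity of linear regression. *COLT*.
- Chewi, S., de Dios Pont, J., Li, J., Lu, C. and Narayanan, S. (2023). Query lower bounds for log-concave sampling. *FOCS*.
- Craig, E. J. (1955). The N-step iteration procedures. *J. Math. and Physics*.
- Dereziński, M., Epperly, E. N. and Meyer, R. A. (2026). The matrix-vector complexity of $Ax=b$. Preprint.
- Du, S. S., Chen, J., Li, L., Xiao, L. and Zhou, D. (2017). Stochastic variance reduction methods for policy evaluation. *ICML*.
- Frangella, Z., Tropp, J. A. and Udell, M. (2023). Randomized Nyström preconditioning. *SIAM J. Matrix Anal. Appl.*
- Goyal, V. and Grand-Clément, J. (2023). A first-order approach to accelerated value iteration. *Oper. Res.*
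- Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Review*.
- Johansson, K. (1997). On random matrices from the compact classical groups. *Ann. Math.*
- Kaledin, M., Moulines, E., Naumov, A., Tadic, V. and Wai, H.-T. (2020). Finite time analysis of linear two-timescale stochastic approximation with Markovian noise. *COLT*.
- Kobeissi, Z. and Berthier, É. (2026). Fast and robust convergence rate for TD(0) with linear function approximation, universal learning steps and i.i.d. samples. arXiv:2606.05967.
- Kovalev, D., Gasnikov, A. and Richtárik, P. (2022). Accelerated primal-dual gradient method for smooth and convex-concave saddle-point problems with bilinear coupling. *NeurIPS*.
- Li, G., Wu, W., Chi, Y., Ma, C., Rinaldo, A. and Wei, Y. (2024). High-probability sample complexities for policy evaluation with linear function approximation. *IEEE Trans. Inf. Theory*.
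- Li, T., Lan, G. and Pananjady, A. (2023). Accelerated and instance-optimal policy evaluation with linear function approximation. *SIAM J. Math. Data Sci.*
- Liu, Y., Zhao, H., Xu, Y., Yue, P. and Fang, C. (2023). Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. Preprint.
- Ma, S., Zhou, Y. and Zou, S. (2020). Variance-reduced off-policy TDC learning: non-asymptotic convergence analysis. arXiv:2010.13272.
- Simchowitz, M. (2018). On the randomized complexity of minimizing a convex quadratic function. Preprint.
- Simon, B. (2005). *Orthogonal Polynomials on the Unit Circle, Part 1*. AMS.
- Sutton, R. S. et al. (2009). Fast gradient-descent methods for temporal-difference learning with linear function approximation. *ICML*.
- Xu, T. and Liang, Y. (2020). Sample complexity bounds for two timescale value-based reinforcement learning algorithms. arXiv:2011.05053.

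# Supplementary Materials

## A Query Complexity of a Random Unitary System

### A.1 Preliminaries

The first lemma is the strong Szegő theorem combined with monotonicity of the normalized Toeplitz determinants. See Johansson (1997) and Simon (2005, Chapter 6).

**Lemma 1.** *Let $z_1,\dots,z_n$ be the eigenvalues of a Haar unitary matrix. If $f$ is a smooth real function on the unit circle with Fourier coefficients $\hat f_j$, then*
$$\mathbb E\exp\Big(\sum_if(z_i)\Big)\le\exp\Big(n\hat f_0+\sum_{j\ge1}j|\hat f_j|^2\Big).$$

**Lemma 2.** *Let $z$ be uniform on the unit sphere of $\mathbb C^k$, with $k\ge3$. For every matrix $X$ and every vector $c$ with $\|c\|<1$,*
$$\mathbb E\frac{\|Xz\|^2}{|1-c^*z|^2}\le\frac{\|X\|_F^2}{k-2}.$$

*Proof.* Take the first basis vector parallel to $c$. Averaging over a common phase of $z$ replaces $|1-c^*z|^{-2}$ by $(1-|c^*z|^2)^{-1}\le(1-|z_1|^2)^{-1}$. Averaging over the individual phases removes the cross terms in $\|Xz\|^2$. The $|z_j|^2$ are independent exponentials divided by their sum. Hence $\mathbb E[|z_j|^2/(1-|z_1|^2)]$ equals $1/(k-2)$ for $j=1$ and $1/(k-1)$ otherwise. ∎

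### A.2 The Lower Bound

**Lemma 3.** *Let $U$ be an $n\times n$ Haar unitary, $e$ a fixed unit vector, and $g\in(0,1)$. Put $h=1-g^2$ and $x=(I-gU)^{-1}e$. Suppose $h\le1/20$, $nh\ge20$ and $N\le n/4$. Every estimate $\hat x$ based on $N$ adaptive, possibly randomized, products with $U$ or $U^*$ satisfies*
$$\mathbb E\|\hat x-x\|^2\ge0.9\exp(-5hN)\,\mathbb E\|x\|^2.$$

*Proof.* Fix the private randomness, and write $\mathbb E_t$ for expectation given the first $t$ answers.

**Step 1: the posterior.** After $t$ queries, $U$ is known on a subspace $\mathcal V$. By linearity we may assume that each query to $U$ is a unit vector in $\mathcal V^\perp$, and each query to $U^*$ is a unit vector in $(U\mathcal V)^\perp$. Thus $\dim\mathcal V=t$.

Let $U_t=UP_{\mathcal V}$. By invariance of Haar measure and induction, $U-U_t$ is conditionally a uniformly random isometry from $\mathcal V^\perp$ onto $(U\mathcal V)^\perp$. The next query gives $U_{t+1}=U_t+uv^*$, with unit vectors $v\in\mathcal V^\perp$ and $u\in(U\mathcal V)^\perp$. One of them is chosen by the algorithm, and the other is uniform.

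The conditional law of $U-U_t$ is invariant under multiplication by a phase. Apply the mean value property to the analytic function $z\mapsto(I-gU_t-gz(U-U_t))^{-1}$ on the closed unit disk. This gives
$$\mathbb E_t(I-gU)^{-1}=R_t:=(I-gU_t)^{-1}.$$
In particular $x_t:=\mathbb E_tx=R_te$.

**Step 2: the posterior variance.** Let $y_t=P_{\mathcal V^\perp}x_t$. Taking squared norms in $x-e=gUx$ and $x_t-e=gU_tx_t$ gives
$$h\|x\|^2=2\operatorname{Re}e^*x-1,\qquad h\|x_t\|^2=2\operatorname{Re}e^*x_t-1-g^2\|y_t\|^2.$$
Since $x_0=e$, we get $\mathbb E\|x\|^2=1/h$. Subtracting the two identities gives
$$V_t:=h\,\mathbb E_t\|x-x_t\|^2=g^2\|y_t\|^2. \tag{4}$$
The posterior mean minimizes squared error, so it suffices to show $\mathbb EV_N\ge0.9\exp(-5hN)$.

**Step 3: one query.** The Sherman–Morrison formula gives
$$x_{t+1}-x_t=\frac{g\,(v^*y_t)\,R_tu}{1-g\,v^*R_tu}.$$
For $u\perp U\mathcal V$, the vector $f=R_tu$ is the orthogonal sum $u+gU_tf$. Hence
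$$\|P_{\mathcal V^\perp}f\|^2=\|u\|^2-h\|P_{\mathcal V}f\|^2\le\|u\|^2.$$
The denominator therefore has the form required by Lemma 2, whichever of $u,v$ is random.

Let $\Pi=I-U_tU_t^*$, the projection onto $(U\mathcal V)^\perp$. Since $gR_tU_t=R_t-I$,
$$\|R_t\Pi\|_F^2\le\operatorname{tr}\big(R_t(I-g^2U_tU_t^*)R_t^*\big)=\operatorname{tr}(R_t+R_t^*-I)=:D_t.$$
If $u$ is random, use $|v^*y_t|\le\|y_t\|$ and Lemma 2 with $X=R_t\Pi$. If $v$ is random, use $\|R_tu\|^2\le D_t$ and Lemma 2 with $X=y_t^*$. In both cases (4) gives
$$\mathbb E_t\|x_{t+1}-x_t\|^2\le\frac{V_tD_t}{n-t-2}.$$
By orthogonality of martingale increments,
$$\mathbb E_tV_{t+1}\ge\Big(1-\frac{hD_t}{n-t-2}\Big)V_t. \tag{5}$$

**Step 4: control of $D_t$.** Let $R=(I-gU)^{-1}$, $H=R+R^*-I=hR^*R$ and $D=\operatorname{tr}H$. Step 1 shows that $D_t=\mathbb E_tD$.

The variable $D$ is the sum, over the eigenvalues of $U$, of the Poisson kernel with Fourier coefficients $g^{|j|}$. Lemma 1 gives $\mathbb E\exp(s(D-n))\le\exp(s^2/h^2)$ for all real $s$. In particular $\mathbb ED^2\le n^2+2/h^2$.

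Let $t_*$ be the first time at which $D_t>2n$. Doob's inequality with $s=nh^2/2$ gives
$$\mathbb P(t_*<N)\le\exp(-(nh)^2/4).$$
We have $h\|x\|^2=e^*He$, and the law of $H$ is invariant under unitary conjugation. Hence
$$\mathbb E(e^*He)^2=\frac{\mathbb E[D^2+\operatorname{tr}H^2]}{n(n+1)}\le\frac{2\,\mathbb ED^2}{n^2}\le4.$$
Since $V_t\le\mathbb E_t[e^*He]$, Cauchy–Schwarz yields
$$\mathbb E[V_{t_*};t_*<N]\le2\exp(-(nh)^2/8).$$

**Step 5: iteration.** For $t<\min\{t_*,N\}$, the factor in (5) is at least $1-4h\ge\exp(-5h)$. Thus $a_t=\mathbb E[V_t;t_*\ge t]$ satisfies
$$a_{t+1}\ge\exp(-5h)\big(a_t-\mathbb E[V_t;t_*=t]\big).$$
Since $a_0=g^2\ge0.95$,
$$\mathbb EV_N\ge a_N\ge0.95\exp(-5hN)-2\exp(-(nh)^2/8).$$
Finally, $(nh)^2/8\ge2.5nh\ge5hN+25$, which completes the proof. ∎

## B Lower Bounds in Theorems 1 and 2

### B.1 Preliminaries

Identify $\mathbb C^n$ with $\mathbb R^{2n}$. A unitary $U$ is then a real orthogonal matrix, and its transpose is $U^*$. Put $c_0=2112$ and
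$$\Delta_n=c_0n\sqrt{\lambda_1\lambda_2}\quad\text{(off-policy)},\qquad \Delta_n=2(1-\gamma)\sqrt{c_0n\lambda_2}\quad\text{(on-policy)}.$$
In both cases $\Delta_n\le\sqrt{c_0n\lambda_2}$ whenever $c_0n\lambda_2\le1$.

**Lemma 4.** *Suppose $c_0n\lambda_2\le1$, $g\in(0,1)$ and $1-g\ge\Delta_n$. The class in the corresponding theorem contains a problem for each $n\times n$ unitary $U$, with these properties.*

1. *$\theta^*$ is a fixed nonzero multiple of $(I-gU)^{-1}e$, possibly padded with zeros.*
2. *$A$ and $C$ have at most two block rows and columns. Each block is a fixed real linear combination of $I,U,U^\top$.*
3. *Each block of $b$ is a fixed real linear combination of $e$ and $U^\top e$.*

*Here "fixed" means independent of $U$.*

*Proof.* Define $p\in[0,g]$ by $1-p=\max\{\sqrt{c_0n\lambda_2},1-g\}$. Let $F=I-pU$ and $G=I-gU$.

**Off-policy construction.** For $|z|=1$, the numbers $|1-gz|$ and $|1-pz|$ differ by at most $g-p$. They are at least $1-g$ and $1-p$, respectively. The singular values of $F^{-\top}G$ therefore lie in $[(1-g)/(1-p),2]$. Our choice of $p$ gives $(1-g)/(1-p)\ge\sqrt{c_0n\lambda_1}$.

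Take $d=4n$ and
$$L=\frac12\begin{pmatrix}I&0\\0&F\end{pmatrix},\qquad Z=\begin{pmatrix}0&I\\F^{-\top}G&0\end{pmatrix},$$
$$K_0=I,\qquad K_1=(2I-Z)/\gamma,\qquad K_2=(64I-K_1^\top K_1)^{1/2}.$$
Then $\|L\|\le1$ and $\|K_i\|\le8$. Define the MDP as follows.

- The states are $(i,x)$, with $i\in\{0,1,2\}$ and $x$ a signed coordinate vector of $\mathbb R^d$. The features are $\phi(i,x)=L^\top K_i^\top x/8$.
- The actions are $0,1,2$. At $(0,x)$, action $i\in\{1,2\}$ leads to $(i,x)$. Every other state-action pair leads to $(0,x')$ with $x'$ uniform.
- The behavior policy has probabilities $(62/64,1/64,1/64)$. The target policy always takes action $1$.
- The reward at $(0,x)$ is $x^\top u$, where $u=(0,(1-p)F^{-\top}e)$ has norm at most one. All other rewards are zero.

Thus $\rho_{\max}=64$. The behavior chain resets with probability at least $31/32$ from every state, which gives Assumption 1 with the stated constants.

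The stationary masses of the three levels are $32/33$, $1/66$ and $1/66$. A reset has mean feature zero. With $\nu=1/(66d)$, we obtain $C=2\nu L^\top L$, $B=\nu L^\top K_1L$ and $b=8\nu L^\top u$. Equivalently,
$$C=\frac\nu2\begin{pmatrix}I&0\\0&F^\top F\end{pmatrix},\qquad A=-\frac\nu4\begin{pmatrix}0&F\\G&0\end{pmatrix},\qquad b=4\nu(1-p)\begin{pmatrix}0\\e\end{pmatrix}.$$
Hence $\theta^*=16(1-p)(G^{-1}e,0)$. Since $\nu/8=1/(c_0n)$, we have $C\succeq\lambda_2I$ and
$$A^\top C^{-1}A=\frac1{c_0n}\operatorname{diag}\big((F^{-\top}G)^\top F^{-\top}G,\ F^\top F\big)\succeq\lambda_1I,$$
where the second block uses $\lambda_1\le\lambda_2$. Property 2 follows from $F^\top F=(1+p^2)I-p(U+U^\top)$.

**On-policy construction.** Choose $q\in[0,\gamma]$ such that
$$g=\frac{p+\gamma q}{1+p\gamma q}.$$
Such a $q$ exists by continuity. At $q=0$ the right side is $p\le g$. At $q=\gamma$ it is at least $1-2(1-\gamma)(1-p)\ge g$.

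Take $d=2n$, one action, and the unit sphere of $\mathbb R^d$ as state space. The matrix $W=(U-pI)F^{-1}$ is orthogonal, because $|z-p|=|1-pz|$ on the unit circle. From $x$, move to $W^\top x$ with probability $q$, and otherwise to a uniform point. The uniform law is stationary, and Assumption 1 holds with $\kappa=1$ and $\rho=\gamma$.

Let $\phi(x)=F^\top x/2$ and $r(x)=x^\top e$. Then
$$C=\frac{F^\top F}{4d}\succeq\lambda_2I,\qquad B=\frac{qF^\top(U-pI)}{4d},\qquad A=-\frac{1+p\gamma q}{4d}F^\top G,\qquad b=\frac{F^\top e}{2d}.$$
Thus $\theta^*=2G^{-1}e/(1+p\gamma q)$. Since $F^\top G=(1+pg)I-gU-pU^\top$, all three properties hold. ∎

### B.2 Proof of the Lower Bounds

At least one update is necessary. Lemma 4 with $n=1$ supplies a problem with $\theta^*\ne0$, and without an update a method cannot distinguish it from the problem with negated rewards.

**Arbitrary methods.** Let $\bar T$ be $T_{\rm off}$ or $T_{\rm on}$, and put $n=\lfloor\bar T/(1600c_0)\rfloor$. If $n<800$, the bound $T^*\ge1$ suffices.

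Otherwise, the two terms defining $\bar T$ give $c_0n\lambda_2\le1/1600$ and $n\Delta_n\le\Lambda$. Set $1-g=\max\{\Delta_n,20/n\}\le1/40$. Since $\Lambda\ge\log2$, the quantity $h=1-g^2$ satisfies
$$h\le1/20,\qquad 20\le nh\le60\Lambda.$$

Run a $T$-update method satisfying (3) on the problem of Lemma 4, with $U$ Haar distributed. One exact update can be simulated by nine products: $U$ and $U^\top$ applied to each of the at most four blocks of $(\theta,w)$, and $U^\top e$.

Average (3) over $U$ and apply Lemma 3. Either $9T>n/4$, or $\epsilon\ge0.9\exp(-45hT)$. Since $\log(0.9/\epsilon)\ge5\Lambda/6$ for $\epsilon\le1/2$,
$$9T\ge\min\Big\{\frac n4,\frac{\Lambda}{6h}\Big\}\ge\frac n{360}.$$
Hence $T^*=\Omega(\bar T)$.

**Scheduled methods.** Take $n=1$, $e=1$ and $1-g=\Delta_1\le1/2$. Now $U$ is a uniform point $z$ of the unit circle. By Lemma 4 and induction, each complex coordinate of the $t$-th answer is a Laurent polynomial in $z$ with exponents in $[-t,t]$. The same holds for the output, with $t=T$.

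The solution is a fixed multiple of $\sum_{j\ge0}g^jz^j$. Averaging (3) over $z$ and using Parseval's identity gives $\epsilon\ge g^{2T+2}$. Since $T\ge1$ and $\log(1/g)\le2\Delta_1$, we obtain $S^*\ge\Lambda/(8\Delta_1)$. ∎

## C Upper Bounds in Theorems 1 and 2

### C.1 Preliminaries

The next lemma follows from Corollary 10.9 of Halko et al. (2011), with oversampling $k$ and the bound $\sigma_{k+1}(X)\le\|X\|_F/\sqrt k$.

**Lemma 5.** *There is an absolute constant $c_1$ with the following property. Let $X\in\mathbb R^{d\times d}$, let $4\le k\le d/2$, and let $\Omega\in\mathbb R^{d\times2k}$ be standard Gaussian. If $\Pi$ projects onto the range of $X\Omega$, then*
$$\|(I-\Pi)X\|^2\le c_1\|X\|_F^2/(2k)$$
*with probability at least $1-6\exp(-k)$.*

For use in Appendix D, we analyze the algorithms under relaxed conditions.

- **(R1)** $\|A\|_*\le3$ and $\sigma_{\min}(A)\ge\sigma/2$.
- **(R2)** $C$ is symmetric, $C\succeq\lambda_2I/2$, $\operatorname{tr}C\le2$, and the singular values of $C^{-1/2}AC^{-1/2}$ lie in $[(1-\gamma)/3,5]$.

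### C.2 Proof of the Upper Bounds in Theorem 1

Assume (R1). Since $z_j^\top\theta^*=-y_j^\top b$, Algorithm 1 outputs the orthogonal projection of $\theta^*$ onto the span of the vectors $z_j=-(A^\top A)^j\theta^*$. Its error is therefore at most $\|f(A^\top A)\theta^*\|$ for every polynomial $f$ of degree at most $m$ with $f(0)=1$.

Let $k=\lceil\sqrt{\Lambda/\sigma}\rceil$ and take
$$f(x)={\rm Ch}\big[\sigma^2/4,\,9/k^2,\,\sqrt{\epsilon/2}\,\big](x)\prod_{j:\,\sigma_j(A)>3/k}\Big(1-\frac{x}{\sigma_j(A)^2}\Big),$$
omitting the first factor if its interval is empty. The product has at most $k$ factors. It vanishes at the large squared singular values and lies in $[0,1]$ at the others. Thus
$$m=O\big(k+\Lambda/(k\sigma)\big)=O\big(\sqrt{\Lambda/\sigma}\big)$$
gives squared error at most $(\epsilon/2)\|\theta^*\|^2$. Together with the direct method, this proves $T^*=O(T_{\rm off})$.

For $S^*$, write ${\rm Ch}[\sigma^2,4,\sqrt\epsilon]=1-xq(x)$ and output $-q(A^\top A)A^\top b$. This method is scheduled, satisfies (3), and uses $O(\Lambda/\sigma)$ updates. ∎

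### C.3 Proof of the Upper Bounds in Theorem 2

Put $k=\lceil7T_{\rm on}\rceil$ and $\delta=\sigma\sqrt{\epsilon\lambda_2}/24$. If $\Lambda/(1-\gamma)>1/\lambda_2$ or $2k>d$, the direct method uses $O(T_{\rm on})$ updates. Otherwise
$$T_{\rm on}\ge\Lambda/(1-\gamma),\qquad \sigma\ge\lambda_2^2\ge\epsilon^2,\qquad \log(1/\delta)=O(\Lambda).$$
Algorithm 2 then uses $O(k+\sqrt\chi\,\Lambda/(1-\gamma))=O(T_{\rm on})$ updates.

Assume (R1) and (R2), and suppose first that
$$C-N_\Omega(C)\preceq(c_1/k)I. \tag{6}$$
Since $0\preceq N_\Omega(C)\preceq C$, we have $C\preceq P\preceq\chi C$. The choice of $q_1$ gives $\frac12C^{-1}\preceq Q\preceq\frac32C^{-1}$. Hence $\tilde A=Q^{1/2}AQ^{1/2}$ has singular values in $[(1-\gamma)/6,8]$, and the condition number of $Q$ is at most $12/\lambda_2$.

With $f(x)=1-xq_2(x)$,
$$\|\hat\theta-\theta^*\|=\|Q^{1/2}f(\tilde A^\top\tilde A)Q^{-1/2}\theta^*\|\le\delta\sqrt{12/\lambda_2}\,\|\theta^*\|\le\frac{\sigma\sqrt\epsilon}{6}\|\theta^*\|.$$
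The residual is then at most $\sigma\|\theta^*\|/2\le\|b\|$, so line 5 accepts $\hat\theta$. If (6) fails, line 5 still guarantees an error of at most $2\|b\|/\sigma\le(6/\sigma)\|\theta^*\|$.

For the true covariance, take $X=C^{1/2}$ in Lemma 5. Then $C-N_\Omega(C)=X(I-\Pi)X$ and $\|X\|_F^2\le1$. The event
$$\mathcal G=\{C-N_\Omega(C)\preceq c_1I/(2k)\}$$
therefore has probability at least $1-6\exp(-k)\ge1-6\epsilon^7$.

Define $Y=\sqrt\epsilon/2$ on $\mathcal G$ and $Y=6/\sigma$ otherwise. We have shown that
$$\|\hat\theta-\theta^*\|\le Y\|\theta^*\|,\qquad \mathbb EY^2\le\epsilon/4+216\epsilon^3\le\epsilon/2. \tag{7}$$

For $S^*$, omit the sketch and the final test, and use $P=I$, $\chi=1/\lambda_2$ and $\delta=\sqrt{\epsilon\lambda_2/12}$. The resulting method is scheduled. The same calculation gives (3) after $O(\Lambda/((1-\gamma)\sqrt{\lambda_2}))$ updates. ∎

## D Proof of Theorem 3

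**Noise.** A first update with $\theta=0$ gives an estimate $\hat b$. One further update estimates $Av$, $A^\top v$ or $Cv$ for any chosen unit vector $v$. For $Av$ we subtract $\hat b$, and for $A^\top v$ we subtract the second average in (2) from the third.

The summands have norm $O(\rho_{\max})$. By Assumption 1, given the past, two centered summands at lag $\ell\ge1$ have expected inner product $O(\rho_{\max}^2\kappa\rho^{\ell-1})$. Every estimation error $\xi$ therefore satisfies $\mathbb E\|\xi\|^2=O(\rho_{\max}^2\tau/M)$, also conditionally on $\Omega$.

**Consistent answers.** Let $\mathcal V$ and $\mathcal U$ be the spans of the vectors multiplied so far by $A$ and by $A^\top$. In the analysis we maintain a matrix $E$, initially zero, with two properties:

- The method knows $A+E$ on $\mathcal V$ and $(A+E)^\top$ on $\mathcal U$.
- $P_{\mathcal U^\perp}EP_{\mathcal V^\perp}=0$.

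When a product with $A$ is requested outside $\mathcal V$, let $v$ be the normalized component orthogonal to $\mathcal V$, and observe $Av+\xi$. Add $P_{\mathcal U^\perp}\xi v^\top$ to $E$, and add $v$ to $\mathcal V$. Earlier answers are unchanged.

The vector $(A+E)v$ is now known. Its component in $\mathcal U$ follows from earlier answers, and the remaining component is $P_{\mathcal U^\perp}(Av+\xi)$. We answer the request by linearity, and treat products with $A^\top$ symmetrically.

For $C$, keep one subspace $\mathcal W$ and a symmetric matrix $E'$ in the same way. For a new unit vector $v\perp\mathcal W$, put $\xi'=P_{\mathcal W^\perp}\xi$ and add $\xi'v^\top+v\xi'^\top-(v^\top\xi)vv^\top$ to $E'$.

The whole run is now an exact run on $(\hat A,\hat b,\hat C)=(A+E,\hat b,C+E')$. Each of $\|E\|_*$, $\|E'\|_*$ and $\|\hat b-b\|$ is at most
$$\eta:=\|\hat b-b\|+3\sum\|\xi\|,\qquad \mathbb E[\eta^2\mid\Omega]=O(\rho_{\max}^2\tau T^2/M).$$

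We output zero if any step is undefined. Otherwise we project the output onto the ball of radius $R=\lambda_1^{-1/2}$. This ball contains $\theta^*$, because $\lambda_1\|\theta^*\|^2\le b^\top C^{-1}b\le1$.

**Error bound.** Suppose $\eta\le\sigma/2$. Then $\hat A$ satisfies (R1).

In the on-policy case, $\frac12C\preceq\hat C\preceq\frac32C$, and $C^{-1/2}\hat AC^{-1/2}$ has singular values in $[(1-\gamma)/2,5/2]$. This gives (R2). Moreover,
$$x^\top(C-N_\Omega(C))x=\min_{y\in\operatorname{range}\Omega}(x-y)^\top C(x-y)$$
is monotone and homogeneous in $C$. Hence $\hat C$ satisfies (6) on $\mathcal G$.

Let $\bar\theta=-\hat A^{-1}\hat b$. Appendix C shows that the output before projection is within $Y\|\bar\theta\|$ of $\bar\theta$. Here $Y$ is the function of $\Omega$ in (7) for Algorithm 2, and $Y=\sqrt{\epsilon/2}$ for the other methods. Also,
$$\|\bar\theta-\theta^*\|\le(2/\sigma)\,\eta\,(1+\|\theta^*\|)\le4R\eta/\sigma.$$
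Consequently
$$\|\hat\theta-\theta^*\|\le Y\|\theta^*\|+4(1+Y)R\eta/\sigma.$$
If $\eta>\sigma/2$, the same inequality holds because the error is at most $2R$. Squaring and using $\mathbb EY^2\le\epsilon/2$ gives
$$\mathbb E\|\hat\theta-\theta^*\|^2\le\epsilon\|\theta^*\|^2+O\Big(\frac{R^2\rho_{\max}^2\tau T^2}{\sigma^2M}\Big).$$
Since $R^2/\sigma^2=1/(\lambda_1^2\lambda_2)$, the theorem follows. ∎
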